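# The Exact Alphabet Size for Deciding Containment of Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern is a word of constants and variables. Its language consists of the words obtained by replacing the variables with non-null words over an alphabet $\Sigma$. Mukouchi gave a condition on $\sharp\Sigma$ under which containment of pattern languages reduces to the instance relation. In this paper, we turn it into an exact criterion for decidability. Let $\sharp\Sigma\ge2$, $0\le k\le\sharp\Sigma$, $m\ge1$ and $k+m\ge3$. For patterns $\tau$ with $k$ distinct constants and $m$ distinct variables, containment of $L(\tau)$ in a union of $n$ pattern languages is decidable if and only if $\sharp\Sigma\ge k+m+n-1$. For $n=1$, one fixed constant-free pattern with nine variables gives all the undecidable cases. We also give a fixed pattern $\beta$ with seven variables such that, over each alphabet with at least two letters, $L(uxv)\subseteq L(\beta)$ is undecidable for constant words $u,v$. Further, when the containing patterns are locked, $m$ can be replaced by $3$ in the sufficient condition.

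## 1. Introduction

Pattern languages go back to Angluin[1], who asked whether their containment is decidable. If $\tau$ is an instance of $\pi$, then $L(\tau)\subseteq L(\pi)$. Mukouchi[9, Theorem 4.4] proved the converse under the condition
$$\sharp\Sigma\ge\max(2,\ \sharp\mathrm{alph}(\tau)+\sharp\mathrm{var}(\tau)),$$
so containment is decidable there. He also proved a version for unions, in which the constants of all the patterns are counted [9, Theorem 4.3].

Jiang, Salomaa, Salomaa and Yu[6] showed that the general problem is undecidable, and Freydenberger and Reidenbach[5] treated fixed alphabets. Bremer and Freydenberger[3] bounded the numbers of variables: over two letters, the problem is undecidable with two variables in $\tau$ and somewhat more than 2500 in $\pi$. To our knowledge, these are the best published bounds. Saarela[10] proved undecidability for constant-free patterns over two letters. Kucherov and Rusinowitch[7] proved it for $\tau=axa$ and a union of arbitrarily many patterns.

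In this paper, we show that Mukouchi's condition is exactly the boundary of decidability for every alphabet with at least two letters, and we find the corresponding boundary for unions. We also lower the bounds of [3] to one variable in $\tau$, occurring once, and seven variables in $\pi$.

As in [3, 5, 6], the containing pattern detects errors in an encoded computation, and as in [10], we let variables stand for letters. The saving of variables has two sources. We encode computations so that every error has the same shape $u_1vu_2vu_3$. We then list the triples $(u_1,u_2,u_3)$ in $\tau$, so that $\pi$ only has to read one of them.

In Section 2, we fix the notation. In Section 3, we give two sufficient conditions on the alphabet. In Section 4, we encode two-counter machines. In Section 5, we prove the result on seven variables. In Section 6, we prove the main result, the exact bound on $\sharp\Sigma$.

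## 2. Preliminaries

Let $\Sigma$ be a finite alphabet of constants. A *pattern* is a non-null word of constants and variables. We write $\mathrm{alph}(\pi)$ and $\mathrm{var}(\pi)$ for the sets of constants and variables in $\pi$. A *substitution* is a homomorphism which fixes the constants and sends each variable to a pattern. In particular, it never erases.

**Definition 2.1.** *We write $\tau\le\pi$ iff $\tau=\pi\theta$ for some substitution $\theta$. We put*
$$L(\pi)=\{w\in\Sigma^+\mid w\le\pi\},\qquad C(\pi)=L(\pi)\cap\Sigma^{|\pi|}.$$

For patterns $\tau,\pi_1,\dots,\pi_n$, we compare three statements:

(1) $L(\tau)\subseteq L(\pi_1)\cup\dots\cup L(\pi_n)$,

(2) $C(\tau)\subseteq L(\pi_1)\cup\dots\cup L(\pi_n)$,

(3) $\tau\le\pi_i$ for some $i$.

Clearly (3) implies (1), and (1) implies (2). Statements (2) and (3) are decidable. Since a counterexample to (1) can be searched for, (1) belongs to the class $\Pi^0_1$.

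## 3. Sufficient conditions on the alphabet

The first theorem is a small refinement of Mukouchi's argument. It counts the patterns $\pi_i$ instead of their constants.

**Theorem 3.1.** *If $\sharp\Sigma\ge\max(2,\sharp\mathrm{alph}(\tau)+\sharp\mathrm{var}(\tau))+n-1$, then (1), (2) and (3) are equivalent.*

Proof: Assume (2). Call $\pi_i$ *foreign* if it has a constant outside $\mathrm{alph}(\tau)$, and select one such constant from each foreign pattern. Since $\sharp\Sigma>n$, some letter is not selected. Substituting it for all variables of $\tau$ gives a word of $C(\tau)$ which lies in the language of no foreign pattern. Hence some $\pi_i$ is not foreign, and at most $n-1$ letters are selected.

Therefore we can substitute for the variables of $\tau$ distinct letters which are neither selected nor in $\mathrm{alph}(\tau)$. The resulting word is $\pi_i\theta$ for some $\pi_i$ which is not foreign. These letters do not occur in $\pi_i$. Changing them back to variables in $\theta$ gives $\tau\le\pi_i$. ∎

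For some patterns, the number of variables of $\tau$ does not matter. The next notion is adapted from the locked words of Baker, McNulty and Taylor[2]. Substitutions like the one in the proof below are used in [4].

**Definition 3.1.** *The graph of $\pi$ has a vertex $*$, and vertices $x^l,x^r$ for each $x\in\mathrm{var}(\pi)$. Its edges join*

- *$x^r$ to $y^l$, if $xy$ is a factor of $\pi$;*
- *$*$ to $x^l$, if $x$ begins $\pi$ or directly follows a constant;*
- *$*$ to $x^r$, if $x$ ends $\pi$ or directly precedes a constant.*

*$\pi$ is called locked iff its graph is connected.*

For example, $\pi$ is locked if $xx$ is a factor of $\pi$ for each $x\in\mathrm{var}(\pi)$.

**Theorem 3.2.** *If $\pi_1,\dots,\pi_n$ are locked and $\sharp\Sigma\ge\sharp\mathrm{alph}(\tau)+n+2$, then (1) and (3) are equivalent.*

Proof: Assume (1). As above, we find three letters $a,b,c$ which are neither selected nor in $\mathrm{alph}(\tau)$. Let $\sigma$ send the $j$-th variable of $\tau$ to $ab^jc$. Then $\tau\sigma=\pi_i\theta$ for some $\pi_i$ not containing $a,b,c$.

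Call a position between letters of $\tau\sigma$, or at either end, a *boundary* if it is not strictly inside a factor $ab^jc$. A factor begins at a boundary iff its first letter is not $b$ or $c$. It ends at a boundary iff its last letter is not $a$ or $b$. Neither property depends on the occurrence.

Call $x^l$ good if $x\theta$ begins at a boundary, call $x^r$ good if it ends at one, and call $*$ good. Every neighbor of a good vertex is good, so all vertices are good. Replacing each $ab^jc$ in $\theta$ by the $j$-th variable of $\tau$ therefore gives $\tau\le\pi_i$. ∎

## 4. Rules which check a two-counter machine

In this section, words are over two letters $A,B$, and $(X,Y)$ ranges over $(A,B)$ and $(B,A)$. A *block* of a word is a maximal run of one letter. It is *inner* if it is neither the first nor the last block.

**Definition 4.1.** *A rule is a triple $(u_1,u_2,u_3)$ of non-null words. A word violates it iff it has a factor $u_1vu_2vu_3$ with $v$ non-null. We denote by $J$ the set of rules over $\{A,B\}$ whose components have length at most $3$.*

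**Lemma 4.1.** *Every word over $\{A,B\}$ of length at least $7$ has a suffix $u_1vu_2vu_3$, where $(u_1,u_2,u_3)\in J$ and $v$ is a letter.*

Proof: Among the last seven letters, two of the second, fourth and sixth are equal. Take these as the copies of $v$, and take the letter before the first copy as $u_1$. ∎

A *two-counter machine* $M$ has states $q_1,\dots,q_h$ and transitions $e=(q,q',\delta_A,\delta_B,Z)$, where $\delta_A,\delta_B\in\{-1,0,1\}$ and $Z\subseteq\{A,B\}$. The transition $e$ leads from the configuration $(q,r_A,r_B)$ to $(q',r_A+\delta_A,r_B+\delta_B)$, provided that $r_X=0$ for all $X\in Z$ and the new values are non-negative. We say that $e$ *tests* the counters in $Z$.

$M$ *accepts* iff some run leads from $(q_{\rm in},0,0)$ to $(q_{\rm out},0,0)$. Non-acceptance is $\Pi^0_1$-complete (Minsky[8]). By adding states, we may assume the following.

- No transition leads from a state to itself, and at most one leads from $q$ to $q'$.
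- $q_{\rm in}$ meets only one transition $e_{\rm in}$, which leads to a state $q^+$. Also $q_{\rm out}$ meets only one transition $e_{\rm out}$, which comes from a state $q^-$. These two transitions neither test nor change the counters.
- Every accepting run has at least five configurations.

Put $\gamma(q_i)=2^i$, $K=2^{h+1}$ and $H=2K$. For a configuration and for a transition $e$ as above, define
$$[q,r_A,r_B]=A^{Kr_A+\gamma(q)}B^{Kr_B+\gamma(q)},\qquad \Delta_X(e)=K\delta_X+\gamma(q')-\gamma(q).$$
Then $|\Delta_X(e)|<H$. The numbers $2^j-2^i$ with $i\ne j$ are distinct and have absolute value less than $K/2$. Hence each of $\Delta_A(e)$ and $\Delta_B(e)$ determines $e$.

**Definition 4.2.** *The $A$-legal pairs are the pairs $(\Delta_A(e),\Delta_B(e))$. The $B$-legal pairs are the pairs $(\Delta_B(e),\Delta_A(e'))$ such that $e'$ starts in the state where $e$ ends. The $X$-test numbers are the numbers $\Delta_X(e)$ such that $e$ tests $X$.*

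**Definition 4.3.** *Let $R$ be the finite set of the following rules, where $1\le a,b,c,d\le2H$:*

(R0) $(u_1,\ u_2,\ u_3XYX)$ *for* $(u_1,u_2,u_3)\in J$;

(R1) $(X,\ YX^c,\ Y^{H+2})$;

(R2) $(X^{H+2},\ Y^bX,\ Y)$;

(R3) $(YX^a,\ Y^bX^c,\ Y^dX)$, *whenever $(c-a,\,d-b)$ is not $X$-legal, or $a\ge K$ and $c-a$ is an $X$-test number.*

*Further, put*
$$P=B\,[q_{\rm in},0,0]\,[q^+,0,0]\,A,\qquad S=B\,[q^-,0,0]\,[q_{\rm out},0,0]\,A.$$

The rules compare differences of block lengths. Indeed, for $v=X^fY^g$ we have
$$(\star)\qquad X^a\,v\,Y^bX^c\,v\,Y^d=X^{a+f}\,Y^{b+g}\,X^{c+f}\,Y^{d+g},$$
and the differences $c-a$ and $d-b$ do not depend on $v$.

**Lemma 4.2.** *$M$ accepts iff there is a $w\in\{A,B\}^+$ such that $PwS$ violates no rule in $R$.*

Proof: Every word $W=PwS$ has the form
$$W=B\,A^{\ell_1}B^{\ell_2}\cdots A^{\ell_{2N-1}}B^{\ell_{2N}}A\qquad(\ell_i\ge1).$$
Put $D_i=\ell_{i+2}-\ell_i$ for $1\le i\le2N-2$. By the choice of $P$ and $S$, we have $D_1=\Delta_A(e_{\rm in})$ and $D_{2N-2}=\Delta_B(e_{\rm out})$.

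(i) The 'if' part. Suppose that $W$ violates no rule. The word $P$ has length at least $10$ and has no factor $XYX$. So any such factor of $W$ is preceded by at least seven letters. Lemma 4.1 and (R0) exclude it, and hence all $\ell_i\ge2$.

Let $1\le i\le2N-3$, and let $X$ be the letter of the $i$-th inner block.

If $D_i\le H<D_{i+1}$, then $W$ violates (R1) with
$$c=\max(1,D_i+1),\qquad v=X^{\ell_{i+2}-c}\,Y^{\ell_{i+1}-1}.$$
If $D_i<-H\le D_{i+1}$, then $W$ violates (R2) with
$$b=\max(1,1-D_{i+1}),\qquad v=X^{\ell_{i+2}-1}\,Y^{\ell_{i+1}-b}.$$
Induction forward from $D_1$ and backward from $D_{2N-2}$ now shows that all the differences lie between $-H$ and $H$.

Next put
$$a=\max(\min(K,\ell_i),\,1-D_i),\quad c=a+D_i,\quad b=\max(1,\,1-D_{i+1}),\quad d=b+D_{i+1}.$$
These numbers lie between $1$ and $2H$, and they satisfy $a\le\ell_i$ and $b<\ell_{i+1}$. By $(\star)$ with $v=X^{\ell_i-a}Y^{\ell_{i+1}-b}$, the word $W$ violates $(YX^a,Y^bX^c,Y^dX)$. So this triple is not in (R3). It follows that

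- $(D_i,D_{i+1})$ is $X$-legal, and
- if $D_i$ is an $X$-test number, then $\ell_i<K$.

For odd $i$, the first property gives transitions $e_1,\dots,e_{N-1}$ with $(D_{2j-1},D_{2j})=(\Delta_A(e_j),\Delta_B(e_j))$. For even $i$, it shows that they form a path, since each difference determines its transition. Moreover $e_1=e_{\rm in}$ and $e_{N-1}=e_{\rm out}$.

By induction on $j$, we have $(\ell_{2j-1},\ell_{2j})=(Kr_A+\gamma(q),\,Kr_B+\gamma(q))$. Here $q$ is the state reached after $j-1$ transitions, and $r_A,r_B$ are the sums of their increments. Since the lengths are positive and $\gamma(q)<K$, these sums are non-negative. The second property shows that all tests are satisfied; the remaining index $i=2N-2$ belongs to $e_{\rm out}$, which has no test. By the form of $S$, the run ends in $(q_{\rm out},0,0)$.

(ii) The 'only if' part. Take a shortest accepting run, so that no configuration is repeated. Write the encodings of its configurations in order between a letter $B$ and a letter $A$. The result $W$ has the form $PwS$ with $w$ non-null. All its inner blocks have length at least $2$, so it does not violate (R0).

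Suppose that $W$ violates (R1), (R2) or (R3) by means of a word $v$.

First let $v\in X^*Y^*$. Then the two middle powers in $(\star)$ are inner blocks of $W$. Rules (R1) and (R2) would give some $|D_i|>H$, which is impossible. In (R3), all four powers are inner blocks, so $(D_i,D_{i+1})=(c-a,d-b)$ and $\ell_i\ge a$ for some $i$. But this pair is $X$-legal, and $\ell_i<K$ if $D_i$ is an $X$-test number. This contradicts the condition in (R3).

Now let $v\notin X^*Y^*$, so that $YX$ is a factor of $v$. The word $XvY$ occurs at two places in $W$, and it has a factor $XY^fX^gY$ with $f,g\ge1$. Hence $(\ell_i,\ell_{i+1})=(\ell_j,\ell_{j+1})$ for some $i\ne j$ of the same parity. If $i$ is odd, a configuration is repeated. If $i$ is even, the residues modulo $K$ show that the same transition $e$ is used at both places. Then $\ell_{i-1}=\ell_{i+1}-\Delta_A(e)=\ell_{j-1}$, and again a configuration is repeated. ∎

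## 5. A pattern with seven variables

Let $0,1\in\Sigma$. We call the words $\langle i\rangle=010^i11$ $(i\ge1)$ *code words*. Define a homomorphism $\varphi$ by $\varphi(A)=\langle1\rangle$ and $\varphi(B)=\langle2\rangle$, and put $\mu=\langle3\rangle=0100011$.

**Lemma 5.1.** *In any word, two occurrences of code words are either identical or disjoint.*

Proof: A code word begins with $0$ and contains $11$ only at its end. So no non-null proper prefix of a code word is a suffix of a code word. A code word inside another must be a suffix of it, and then the two are equal. ∎

Below we write words as products of code words and isolated pieces which contain no code word. By Lemma 5.1, the displayed code words are then the only occurrences of code words.

**Definition 5.1.** *A word $\eta\in\Sigma^+$ is an error word iff it is a prefix of neither $\varphi(A)$ nor $\varphi(B)$, but deleting its last letter leaves a proper, possibly null, prefix of one of them. Let $R'$ consist of the rules*
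$$(\varphi(u_1),\varphi(u_2),\varphi(u_3))\quad\text{for }(u_1,u_2,u_3)\in R,$$
$$(\varphi(u_1),\varphi(u_2),\varphi(u_3)\eta)\quad\text{for }(u_1,u_2,u_3)\in J\text{ and error words }\eta.$$
*In both cases, the weight of the rule is $|u_1u_2u_3|$.*

There are finitely many error words, and none contains a code word.

**Lemma 5.2.** *If $M$ does not accept, then $\varphi(P)w\varphi(S)$ violates a rule in $R'$ for every $w\in\Sigma^+$. If $M$ accepts, then there is a $W\in P\{A,B\}^+S$ such that $\varphi(W)$ violates no rule in $R'$.*

Proof: Let $\varphi(W_0)$ be the longest prefix of $\varphi(P)w\varphi(S)$ in the image of $\varphi$. Then $W_0$ begins with $P$. Suppose that the remainder is non-null. It is a suffix of a word ending in $11$, so it is not a proper prefix of a code word. Hence it begins with an error word, and Lemma 4.1 gives a violation of a rule of the second kind. If the remainder is null, then $W_0\in P\{A,B\}^+S$ by Lemma 5.1. If $M$ does not accept, $W_0$ violates a rule in $R$ by Lemma 4.2, and $\varphi(W_0)$ violates its image.

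If $M$ accepts, take $W=PwS$ from Lemma 4.2. By Lemma 5.1, a violation of the first kind in $\varphi(W)$ would decode to a violation in $W$. The second kind is impossible, since no code word in $\varphi(W)$ is followed by an error word. ∎

For a rule $\rho=(u_1,u_2,u_3)$, we define its *entry* as
$$E(\rho)=E(u_1,u_2,u_3)=\mu\,u_1\,\mu\,u_2\,\mu\mu\,u_3\,\mu.$$
A *tag* is a code word $\langle i\rangle$, $i\ge4$, which is used only once in the whole construction. Each symbol $T$ below stands for a new tag. List $R'$ as $\rho_1,\dots,\rho_p$ in order of non-increasing weight, and put
$$\Lambda=T\,E(\rho_1)\,T\,E(\rho_2)\,T\cdots T\,E(\rho_p)\,T.$$

**Lemma 5.3.** *Suppose that $\varphi(W)$ violates no rule in $R'$. Then, for each $i$, the part of $\Lambda\varphi(W)$ after $E(\rho_i)$ does not violate $\rho_i$.*

Proof: Let $\rho_i=(u_1,u_2,u_3\eta)$, where $u_1,u_2,u_3$ are in the image of $\varphi$ and $\eta$ is an error word or null. Suppose that $F\eta$ occurs after $E(\rho_i)$, where $F=u_1vu_2vu_3$.

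By Lemma 5.1, every tag or $\mu$ which meets $F$ lies inside a copy of $v$. A tag occurs only once, so $F$ meets no tag. By the hypothesis, $F$ does not lie in $\varphi(W)$. Hence it lies in an entry $E(\rho_j)$ with $j>i$.

Since $F$ begins and ends with $\varphi(A)$ or $\varphi(B)$, it contains neither the first nor the last $\mu$ of this entry. The three other occurrences of $\mu$ form a single one and an adjacent pair. If $F$ meets the pair, then the whole pair lies in one copy of $v$. The two copies of $v$ contain equally many occurrences of $\mu$, so they contain none.

Thus $F$ lies in one component of $\rho_j$. The number of code words in that component is less than the weight of $\rho_j$. The number in $F$ is at least the weight of $\rho_i$. This contradicts the order of the list. ∎

**Theorem 5.4.** *Let $0,1\in\Sigma$, and put*
$$\beta_7=x_1\ \mu z_1\mu z_2\mu\mu z_3\mu\ x_2\ z_1yz_2yz_3\ x_3 .$$
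*Given $u,v\in\Sigma^+$, it is undecidable whether $L(uxv)\subseteq L(\beta_7)$. More precisely, this problem is $\Pi^0_1$-complete.*

Proof: From $M$ we compute $\tau=\Lambda\,\varphi(P)\,x\,\varphi(S)\,0$. We show that $L(\tau)\subseteq L(\beta_7)$ iff $M$ does not accept.

(i) Suppose that $M$ does not accept, and substitute any $w\in\Sigma^+$ for $x$. By Lemma 5.2, $\varphi(P)w\varphi(S)$ violates some $\rho_i$. Match $z_1,z_2,z_3$ with the components in $E(\rho_i)$, and match $z_1yz_2yz_3$ with the violation. The three remaining parts are non-null, because of the tags and the final $0$. They give the values of $x_1,x_2,x_3$.

(ii) Suppose that $M$ accepts, and take $W$ from Lemma 5.2. Then $\Lambda\varphi(W)0\in L(\tau)$. Assume that this word is $\beta_7\theta$. Each $z_j$ occurs twice, so $z_j\theta$ contains no tag. By Lemma 5.1, the image of $\mu z_1\mu z_2\mu\mu z_3\mu$ then meets no tag. It contains five occurrences of $\mu$, so it is an entry $E(\rho_i)$, and $\rho_i=(z_1\theta,z_2\theta,z_3\theta)$. Since $x_3\theta$ is non-null, the part of $\Lambda\varphi(W)$ after this entry violates $\rho_i$. This contradicts Lemma 5.3. ∎

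The left-hand side cannot have fewer occurrences of variables, since for a constant word $\tau$ the problem is just membership.

## 6. The exact bound

We now remove the constants from the containing pattern. Put
$$\beta_9=tt\ x_1\ t\,z_0z_1\,t\,z_2\,tt\,z_3\,t\ x_2\ z_0z_1\,y\,z_2\,y\,z_3\ x_3 .$$
This pattern has nine variables and length $20$. The variable $t$ takes the place of $\mu$, and the product $z_0z_1$ detects words of length at least $2$. Note that $\beta_9$ is not locked, because $\{z_0^r,z_1^l\}$ is a component of its graph. By Theorem 3.2, no locked pattern could replace it in the following theorem.

**Theorem 6.1.** *Fix $\Sigma$ and integers $k,m,n$ with $\sharp\Sigma\ge2$, $0\le k\le\sharp\Sigma$, $m\ge1$, $n\ge1$ and $k+m\ge3$. Consider all tuples $(\tau,\pi_1,\dots,\pi_n)$ with $\sharp\mathrm{alph}(\tau)=k$ and $\sharp\mathrm{var}(\tau)=m$. The following four statements are equivalent:*

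*(a) $\sharp\Sigma\ge k+m+n-1$;*

*(b) (1) and (3) are equivalent for all these tuples;*

*(c) (1) and (2) are equivalent for all these tuples;*

*(d) (1) is decidable for these tuples.*

*If (a) fails, then (1) is $\Pi^0_1$-complete even for fixed $\pi_1,\dots,\pi_n$. One can take $\pi_1=\beta_9$, and each other $\pi_i$ either equal to $\beta_9$ or of the form $x_1ax_2$ with $a\in\Sigma$.*

Proof: By Theorem 3.1, (a) implies (b) and (c). Each of these implies (d). So it suffices to prove the last assertion. Assume that (a) fails.

Put $s=\max(2,\,k,\,\sharp\Sigma-n+1)$. Then $s\le\sharp\Sigma$ and $s\le k+m-1$. Choose $\Sigma_0\subseteq\Sigma$ with $s$ letters, and call two of them $0$ and $1$. At most $n-1$ letters lie outside $\Sigma_0$. For each such letter $a$, take the pattern $x_1ax_2$. Let $\pi_1$ and all remaining patterns be $\beta_9$.

Given $M$, construct $\Lambda$ over $\Sigma_0$, and put $\alpha=\varphi(A)$. Let $\Gamma$ be the product, in any order, of the *length tests*
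$$T\,E(a,\alpha,\alpha)\;T\;a\,\alpha\alpha\alpha\alpha\qquad(a\in\Sigma_0)$$
and the *equality tests*
$$T\,E(\alpha,\alpha,G_{ab}\,a)\;T\;\alpha\alpha\alpha\alpha\,G_{ab}\,b\qquad(a,b\in\Sigma_0,\ a\ne b).$$
Here $G_{ab}$ is a code word $\langle i\rangle$, $i\ge4$, which is used in these two places only.

Choose $k$ letters $a\in\Sigma_0$, and put $\bar a=a$ for them. For each of the other $s-k$ letters $a$, let $\bar a$ be a new variable. Extend the bar to words. Put $j=m-1-(s-k)\ge0$, and with further new variables $x,y_1,\dots,y_j$ define
$$\tau=\overline{\mu\mu T}\ y_1\cdots y_j\ \overline{\Gamma\Lambda\varphi(P)}\ x\ \overline{\varphi(S)0}.$$
Every letter of $\Sigma_0$ occurs in $\Gamma$, so $\tau$ has exactly $k$ distinct constants and $m$ distinct variables. We show that (1) holds iff $M$ does not accept.

(i) Suppose that $M$ does not accept, and let $\tau\sigma\in L(\tau)$. Each variable has an occurrence which is neither first nor last in $\tau$. So if $\sigma$ uses a letter $a\notin\Sigma_0$, then $\tau\sigma\in L(x_1ax_2)$.

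Otherwise, define a homomorphism $\psi:\Sigma_0^+\to\Sigma_0^+$ by $\psi(a)=\bar a\sigma$. We match $\beta_9$ with $t:=\psi(\mu)$, in three cases. In each case $x_1,x_2,x_3$ take the remaining parts, which are non-null.

- If $|\psi(a)|\ge2$ for some $a$, use the length test of $a$. Match $z_0z_1$ with $\psi(a)$, and each of $y,z_2,z_3$ with $\psi(\alpha)$.
- If $\psi(a)=\psi(b)$ for some $a\ne b$, use their equality test. Match each of $z_0z_1,y,z_2$ with $\psi(\alpha)$, and $z_3$ with $\psi(G_{ab}a)=\psi(G_{ab}b)$.
- Otherwise $\psi$ permutes $\Sigma_0$. Since $\beta_9$ has no constants, we may rename the letters of $\tau\sigma$ by $\psi^{-1}$. The word then ends with $\Lambda\varphi(P)w\varphi(S)0$ for some $w\in\Sigma_0^+$, and we match as in part (i) of Theorem 5.4. The first component of a rule in $R'$ has length at least $5$, so it can be split between $z_0$ and $z_1$.

Hence (1) holds.

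(ii) Suppose that $M$ accepts, and take $W$ from Lemma 5.2. The word
$$w_0=\mu\mu\,T\,\alpha^j\,\Gamma\,\Lambda\,\varphi(W)\,0$$
belongs to $L(\tau)$ and uses only letters of $\Sigma_0$. So it suffices to show that $w_0\notin L(\beta_9)$. Assume that $w_0=\beta_9\theta$.

We first show that $t\theta=\mu$. The word $\mu\mu=01000110100011$ has no shorter square as a prefix, so $|t\theta|\ge|\mu|$. If $t\theta$ were longer than $\mu$, its second copy would begin with an occurrence of $\mu$ beyond the first tag. Then $t\theta$ would contain this tag, and the tag would occur twice. Hence $t\theta=\mu$.

The factors $z_0z_1$, $z_2$ and $z_3$ each occur twice in $\beta_9$, so their images contain no tag. The entries are the only tag-free stretches of $w_0$ with five occurrences of $\mu$. As in Theorem 5.4, the image of $tz_0z_1tz_2ttz_3t$ is therefore an entry, with components $(z_0z_1)\theta$, $z_2\theta$ and $z_3\theta$.

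This entry is not that of a length test, because $|(z_0z_1)\theta|\ge2$. It is not that of an equality test, because $G_{ab}a$ occurs only once in $w_0$. So it is some $E(\rho_i)$, and the part of $\Lambda\varphi(W)$ after it violates $\rho_i$. This contradicts Lemma 5.3. ∎

For $n=1$, the restriction $k+m\ge3$ loses nothing, since Theorem 3.1 applies when $k+m\le2$. Thus we obtain the exact form of Mukouchi's theorem.

**Corollary 6.2.** *Let $\sharp\Sigma\ge2$, $0\le k\le\sharp\Sigma$ and $m\ge1$, and let $\tau$ range over the patterns with $k$ distinct constants and $m$ distinct variables. If $\sharp\Sigma\ge k+m$, then $L(\tau)\subseteq L(\pi)$ iff $\tau\le\pi$, for every $\pi$. If $\sharp\Sigma<k+m$, then even $L(\tau)\subseteq L(\beta_9)$ is undecidable.*

## 7. Conclusion

We have shown that, over two or more letters, Mukouchi's condition marks exactly where containment is decidable, in terms of the numbers of constants and variables of $\tau$. Undecidability already occurs for a pattern $uxv$ and a fixed pattern with seven variables. In particular, no computable function of $|uv|$ bounds the length of a shortest word in $L(uxv)\setminus L(\beta_7)$ when such a word exists.

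We do not claim that the numbers seven and nine, or the three spare letters in Theorem 3.2, are optimal. Containment in a one-variable pattern language is decidable [1], and we have not treated containing patterns with two to six variables. For unions with $n\ge2$ and $k+m\le2$, we have given only a sufficient condition.
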